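\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amssymb}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}

\title{Exact error constants for high-order serendipity elements at corners and edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On domains with corners, serendipity and tensor-product elements converge at the same algebraic rate in the polynomial degree, so the error constant decides which needs fewer degrees of freedom (DoFs). We determine this constant for the Poisson problem with a smooth load and zero Dirichlet data, on a fixed mesh. The result covers all Lipschitz polygons meshed by triangles and convex quadrilaterals. It also covers nonconvex Lipschitz polyhedra meshed by hexahedra, when the vertex singularities are weaker than the edge singularities. The constant is a conformal capacity of the domain obtained by inverting the edges of the vertex patch. On uniform square meshes with a reentrant corner singularity, serendipity elements asymptotically need between $37\%$ and $42\%$ \emph{more} DoFs than tensor-product elements for equal accuracy, and no element defined by a symmetric degree function saves as much as $3\%$. On uniform cubical meshes with a dominant reentrant edge singularity, serendipity elements save between $20\%$ and $25\%$, while other explicit elements save any prescribed factor.
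\end{abstract}

\section{Introduction}\label{sec:intro}

High-order finite element methods leave a choice of polynomial space on each quadrilateral or hexahedral cell. In $n$ dimensions the tensor-product space $\cQ_k$ has about $k^n$ shape functions. The serendipity space $\cS_k$~\cite{AA} has about $k^n/n!$, and still contains the polynomials $\cP_k$ of total degree $k$. Marchena-Menendez and Kirby~\cite{MK} develop vertex patch preconditioners in order to turn this reduction into faster solvers, and they observe similar iteration counts for the two families. Whether there is a saving at high degree then depends on how many DoFs each family needs for a given accuracy.

For analytic solutions this question has been studied by Trefethen~\cite{Tref}, Bos and Levenberg~\cite{BL}, and Dong~\cite{Dong}. On a domain with corners, such as the square with a square hole used in~\cite{MK}, a typical load produces a singularity $r^\mu$ instead. The energy error on a fixed planar mesh then behaves like $k^{-2\mu}$. Babu\v{s}ka, Szab\'o and Katz~\cite{BSK} found this rate up to an arbitrarily small loss, Babu\v{s}ka and Suri~\cite{BS} removed the loss, and Babu\v{s}ka and Guo~\cite{BG} proved lower bounds of the same order. For upper bounds in three dimensions see~\cite{Dorr,Guo}. Since $\cQ_{k/n}\subset\cS_k\subset\cQ_k$, estimates with unspecified constants cannot tell the two families apart. Exact asymptotics in one dimension are due to Gui and Babu\v{s}ka~\cite{GB}. For general meshes in higher dimensions we know of no earlier proof that the scaled error has a limit, although error estimation by extrapolation in the degree~\cite{SB} presumes one.

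In this paper, we prove that the limit exists and identify it. For the Dirichlet problem $-\Delta u=f$ with smooth $f$ on a Lipschitz polygon, the Galerkin solutions on a fixed mesh satisfy
\[
 \lim_{k\to\infty}k^{4\mu}\|\nabla(u-u_k)\|^2=c_\mu^2\sum_z\gamma_z^2\,\capa_\mu(D_z).
\]
Here $\mu$ is the smallest singular exponent present in $u$, the $\gamma_z$ are its intensities at the corners $z$, and $c_\mu$ is explicit. The mesh and the element enter only through a planar domain $D_z$, which we call the dual patch. To draw it, invert the mesh edges at $z$ in the unit circle. Then join consecutive endpoints by a segment for $\cP_k$ triangles, by two sides of a parallelogram for $\cQ_k$, or by a parabolic arc for $\cS_k$. On hexahedral meshes of nonconvex polyhedra the same law holds with an integral along the sharpest edges, provided the vertex singularities are weaker.

The law shows that serendipity elements can lose to tensor-product elements per DoF, and that on square meshes with a reentrant corner singularity they always do. It also shows that Delaunay triangulations minimize the error constant, and it gives an asymptotically exact error estimator.

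The main tool is an isometry of the Dirichlet integral on a sector, built cell by cell from Hankel transforms. It maps $r^\mu\sin\mu\theta$ to a multiple of $r^{-\mu}\sin\mu\theta$, and in the limit it turns the bound on the degree into the condition of being supported in $D_z$. Two older ideas are related to this. Bernstein's limit theorems replace polynomials of high degree by band-limited functions; Ganzburg~\cite{Ganz} gives multivariate versions. Also, the stiffness matrix of one square in the integrated Legendre basis is known to resemble a difference operator in the polynomial index, which has been used for preconditioning~\cite{BSS,KJ}.

\Cref{sec:setting} describes the model problem, the elements and the dual patch. \Cref{sec:theory} constructs the isometry and proves the error law, \cref{thm:main}. \Cref{sec:num} evaluates the constants and compares the elements, and \cref{sec:conc} lists what remains open.

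\section{Elements and Dual Patches}\label{sec:setting}

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polygon ($n=2$) or polyhedron ($n=3$), and let $f\in C^\infty(\overline\Omega)$. The model problem is to find $u\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:model}
 \int_\Omega\nabla u\cdot\nabla v=\int_\Omega fv\qquad\forall v\in H_0^1(\Omega).
\end{equation}
We fix a conforming mesh. Each cell is $K=F_K(\hat K)$, where either $\hat K=[0,1]^n$ and $F_K$ is a multilinear diffeomorphism, or $n=2$, $\hat K$ is the unit triangle and $F_K$ is affine. We write $v_K=v\circ F_K$, and $\|\cdot\|$ is the $L^2$ norm. Constants may depend on the mesh, the element family and $u$, but not on $k$.

A \emph{degree function} is a continuous map $\phi:[0,\infty)^n\to[0,\infty)$ that is symmetric, nondecreasing in each variable, homogeneous of degree one, and satisfies $\phi(1,0,\dots,0)=1$. For a multi-index $\alpha$, let $\bar\alpha$ be obtained by replacing each entry $1$ by $0$. For real $k\ge1$ we put
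\[
 \cV_k=\operatorname{span}\{x^\alpha:\phi(\bar\alpha)\le k\}\ \text{ on }[0,1]^n,\qquad \cV_k=\cP_{\lfloor k\rfloor}\ \text{ on the triangle}.
\]
The maximum gives $\cQ_k$ and the sum gives $\cS_k$. The index set is downward closed, so $\cV_k$ is invariant under differentiation and under the affine symmetries of $\hat K$. On $[0,1]^n$ it is spanned by the products of Legendre polynomials with the same indices. The global space is
\[
 V_k=\{v\in H_0^1(\Omega): v_K\in\cV_k\text{ for every }K\},
\]
and $u_k\in V_k$ is the Galerkin solution. With $\Lambda_\phi=\{\phi<1\}$, each quadrilateral or hexahedron contributes $(|\Lambda_\phi|+o(1))k^n$ to $\dim V_k$, and each triangle contributes $(\frac12+o(1))k^2$.

\subsection{Singularities}\label{ssec:sing}
At a corner or edge of opening $\omega$ we use a complex coordinate $\zeta=re^{i\theta}$, $0<\theta<\omega$, taken in the normal plane if $n=3$. For $\nu>0$ set
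\[
 \begin{aligned}
 \Xi_\nu(\zeta)&=\zeta^\nu, & c_\nu&=\Gamma(\nu)/\Gamma(-\nu) &&\text{if }\nu\notin\mathbb N,\\
 \Xi_\nu(\zeta)&=\zeta^\nu\log\zeta,\quad & c_\nu&=(-1)^{\nu+1}\nu!\,(\nu-1)!\quad &&\text{if }\nu\in\mathbb N.
 \end{aligned}
\]

Let $n=2$. Near each corner $z$ there are numbers $\gamma_{z,\nu}$, $\nu\in(\pi/\omega)\mathbb N$, such that
\begin{equation}\label{eq:corner}
 u-\sum_{\nu<N}\gamma_{z,\nu}\im\Xi_\nu\in H^N\qquad\text{for every }N,
\end{equation}
and $u$ is smooth up to the boundary elsewhere~\cite[Chapter 5]{Gris}. Our only assumption excludes the case of faster than algebraic convergence.
\begin{itemize}
\item[(A2)] Some $\gamma_{z,\nu}$ is nonzero. We let $\mu$ be the least such $\nu$, and $Z$ the set of corners at which $\gamma:=\gamma_{z,\mu}\neq0$.
\end{itemize}

For $n=3$, let $d_v$ and $d_e$ be the distances to the vertices and to the edges of $\Omega$. We assume the following.
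\begin{itemize}
\item[(A3)] The largest dihedral angle $\omega$ exceeds $\pi$. With $\mu=\pi/\omega$, we have $|u|\le Cd_v^\lambda$ for some $\lambda>\mu-\frac12$. We let $Z$ be the set of mesh edges that lie on edges of $\Omega$ of opening $\omega$.
\end{itemize}
We may take $\lambda\le\mu$. The bound on $u$ holds if $\lambda(\lambda+1)$ is below the first Dirichlet eigenvalue of the spherical polygon at each vertex~\cite{MR}. It therefore holds for every $f$ on any right prism over a nonconvex polygon. It also holds at the Fichera corner, where the critical value of $\lambda$ is about $0.45$ and $\mu-\frac12=\frac16$. We need the following form of standard edge regularity.

\begin{lemma}\label{lem:edge}
Assume \textup{(A3)}. Then
\begin{equation}\label{eq:aniso}
 |\nabla^j\partial_\tau^l u|\le C_{j,l}\,d_v^{\lambda-\mu-l}d_e^{\mu-j}
\end{equation}
holds throughout $\Omega$ if $l=0$. It holds for all $l$ within distance $c\,d_v$ of an edge with direction $\tau$, for a small $c>0$. Locally uniformly along each open edge, $u=\gamma\,r^\mu\sin\mu\theta+o(r^\mu)$. Here $\gamma$ is continuous, $|\gamma|\le Cd_v^{\lambda-\mu}$, and $\gamma=0$ on edges of opening less than $\omega$.
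\end{lemma}
\begin{proof}
Consider the part of a wedge of opening $\omega'\le\omega$ inside the unit ball. Let $v\in H^1$ vanish on the faces and have smooth Laplacian. Difference quotients show that every $\partial_\tau^lv$ has the same properties in a smaller ball. So on each cross-section $\partial_\tau^lv$ solves a planar Dirichlet problem with $L^2$ data, which depend continuously on the section. By~\cite[Chapter 4]{Gris} it is an $H^2$ function plus, if $\omega'>\pi$, a multiple of $r^{\pi/\omega'}\sin(\pi\theta/\omega')$. The $H^2$ part vanishes at the corner and is $O(r^{\mu'})$ for every $\mu'<1$. This gives the expansion and $|\partial_\tau^lv|\le Cr^\mu$. Schauder estimates on balls of radius comparable to $r$ give $|\nabla^j\partial_\tau^lv|\le Cr^{\mu-j}$. The constants are controlled by $\|v\|$ and finitely many derivatives of $\Delta v$.

Now apply this to $d^{-\lambda}u(x_0+c'd\,\cdot)$, with $x_0$ on an edge, $d=d_v(x_0)$ and $c'$ small. Where $d_e\ge c\,d_v$, the scaled Schauder estimates suffice.
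\end{proof}

In particular, $\gamma$ is square integrable along the edges. From now on (A2) or (A3) is in force, and we call the members of $Z$ \emph{sites}.

\subsection{The dual patch}
Number the cells at a site $z$ as $K_1,\dots,K_m$ in order of increasing $\theta$. On each of them choose reference coordinates $(x,y)$, $x=(x_1,x_2)$, in which $z=\{x=0\}$ and the side $x_2=0$ comes first. If $n=3$, then $y\in Y=(0,1)$ is a common affine parameter along $z$. If $n=2$, the variable $y$ is absent, $Y$ is a point, and $\int_z\cdots ds$ means evaluation at $z$.

The derivatives of $\zeta\circ F_{K_i}$ with respect to $x_1$ and $x_2$ at $x=0$ are complex numbers $a_{i-1}$ and $a_i$, and neighboring cells give the same $a_i$. For $n=2$ these are the edge vectors at $z$. For $n=3$ they depend continuously on $y\in[0,1]$. Their rays divide the infinite sector $W=\{0<\theta<\omega\}$ into sectors $W_i$ of opening less than $\pi$. Put $a_i^*=a_i/|a_i|^2$ and $Q=(0,\infty)^2$, and let
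\[
 B_i=\{t\in\overline Q:t_1+t_2<1\}\qquad\text{or}\qquad B_i=\{t\in\overline Q:\phi(\sqrt{t_1},\sqrt{t_2})<1\},
\]
according as $K_i$ is a triangle or not. For $n=3$ the third argument of $\phi$ is zero. The \emph{dual patch} is
\begin{equation}\label{eq:patch}
 D=W\cap\bigcup_{i=1}^m\{t_1a_{i-1}^*+t_2a_i^*:t\in B_i\}.
\end{equation}
It has the form $\{r<R(\theta)\}$ with $R$ continuous and positive.

Let $X$ be the space of functions on $W$ with $\nabla v\in L^2(W)$ and zero trace on $\partial W$, normed by $\|\nabla v\|$. The Poincar\'e inequality in $\theta$ gives $\|v/r\|\le C\|\nabla v\|$, so $C_c^\infty(W)$ is dense in $X$. With $g_\mu=r^{-\mu}\sin\mu\theta$, we define
\begin{equation}\label{eq:cap}
 \capa_\mu(D)=\min\{\|\nabla g\|^2: g\in X,\ g=g_\mu\text{ on }W\setminus D\}.
\end{equation}
This number is positive, and it does not increase when $D$ is enlarged.

\section{Developing the error law}\label{sec:theory}

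The error concentrates within distance $O(k^{-2})$ of the sites. We first study the sector $W$ seen at that scale, then the polynomials and the solution on a single cell, and finally the global problem. Throughout, $\chi$ is a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\subsection{A duality for the Dirichlet integral}

Let $J(s)=J_0(2\sqrt s)=\sum_q(-s)^q/q!^2$, so that $(sJ')'=-J$. The operator $H_1v(t)=\int_0^\infty v(x)J(xt)\,dx$ is the Hankel transform of order zero in squared variables. It is self-adjoint and unitary on $L^2(0,\infty)$, and so is $H=H_1\otimes H_1$ on $L^2(Q)$.

We describe a function on $W$ by $m$ functions on $Q$ in two ways, marked by subscripts and superscripts:
\[
 v_i(x)=v(x_1a_{i-1}+x_2a_i),\qquad g^i(t)=g(t_1a_{i-1}^*+t_2a_i^*).
\]
In either description, continuity and the boundary condition mean that the tuple is \emph{matched}: $v_i(0,s)=v_{i+1}(s,0)$ and $v_1(s,0)=v_m(0,s)=0$.

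\begin{proposition}\label{prop:dual}
There is a linear isometry $v\mapsto g=v^*$ of $X$ onto itself such that
\begin{equation}\label{eq:dual}
 \partial_1g^i=H\partial_2v_i,\qquad \partial_2g^i=H\partial_1v_i,\qquad 1\le i\le m.
\end{equation}
If all $g^i$ are smooth on $\overline Q$ and $g=g_\mu$ for large $r$, then $v_i\in H^1(Q)$ and $Hv_i=\partial_1\partial_2g^i$.
\end{proposition}
\begin{proof}
Call a function on $[0,\infty)$ or $\overline Q$ a Schwartz function if it is smooth up to the boundary and all its derivatives decay faster than any power. For such $v$ in one variable, integration by parts gives
\[
 (H_1v')'=H_1v,\qquad (H_1v')(0)=-v(0),\qquad tH_1v=-H_1\big((xv')'\big).
\]
Every Schwartz function on $[0,\infty)$ is the derivative of another. So the first and third identities show that $H_1$, and likewise $H$, preserves Schwartz functions.

Let $(v_i)$ be a matched tuple of Schwartz functions, and set $g^i=H\partial_1\partial_2v_i$. The first identity gives \eqref{eq:dual} and $\partial_1\partial_2g^i=Hv_i$. The second gives $g^i(\cdot,0)=-H_1\partial_1v_i(\cdot,0)$, and similarly on the other axis. Hence $(g^i)$ is matched. Since $H^2=I$, the map is an involution on matched Schwartz tuples, and these are dense in $X$ in both descriptions.

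If $\beta$ is the opening of $W_i$ and $\kappa=|a_i|/|a_{i-1}|$, then
\[
 \int_{W_i}|\nabla v|^2=\frac1{\sin\beta}\int_Q\big(\kappa|\partial_1v_i|^2-2\cos\beta\,\partial_1v_i\,\partial_2v_i+\kappa^{-1}|\partial_2v_i|^2\big).
\]
Inverting the edges keeps $\beta$ and replaces $\kappa$ by $\kappa^{-1}$. By \eqref{eq:dual} and the unitarity of $H$, the map is an isometry, and it extends to $X$.

For the last assertion, approximate $g$ by $\chi(r/M)g$ as $M\to\infty$. The first and second derivatives converge in $L^2$ on each $W_i$, so the identity $Hv_i=\partial_1\partial_2g^i$ passes to the limit.
\end{proof}

The singular function $s=\im\Xi_\mu$ does not belong to $X$. The next lemma says that its dual is nevertheless $c_\mu g_\mu$, in a weak sense.

\begin{lemma}\label{lem:power}
For all $\psi\in C_c^\infty(Q)$ we have $\int_Q s_i\,H\psi=c_\mu\int_Q\psi\,\partial_1\partial_2g_\mu^i$.
\end{lemma}
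\begin{proof}
Write $a=a_{i-1}$, $b=a_i$, $\zeta=x_1a+x_2b$ and $\xi=t_1/a+t_2/b$. We claim that for $\operatorname{Re}\nu>-2$,
\begin{equation}\label{eq:power}
 \int_Q\zeta^\nu H\psi\,dx=\frac{\Gamma(\nu+2)}{\Gamma(-\nu)\,ab}\int_Q\xi^{-\nu-2}\psi\,dt .
\end{equation}
Rotating $a$ and $b$ multiplies both sides by the same factor, so we may assume that their real parts are positive. Termwise integration of the series for $J$ gives $He^{-\tau\zeta}=e^{-\xi/\tau}/(\tau^2ab)$. For $-2<\nu<0$, insert
\[
 \zeta^\nu=\frac1{\Gamma(-\nu)}\int_0^\infty\tau^{-\nu-1}e^{-\tau\zeta}\,d\tau
\]
and use Fubini's theorem to get \eqref{eq:power}. As $H\psi$ is a Schwartz function, both sides are analytic for $\operatorname{Re}\nu>-2$, which proves the claim.

For $\nu>0$ the right side equals $\frac{\Gamma(\nu)}{\Gamma(-\nu)}\int\psi\,\partial_1\partial_2\xi^{-\nu}$. Since $\bar\xi=t_1a^*+t_2b^*$, we have $\im\xi^{-\mu}=g_\mu^i$. This proves the lemma for $\mu\notin\mathbb N$. For $\mu\in\mathbb N$, differentiate in $\nu$. The factor $\Gamma(\nu)/\Gamma(-\nu)$ vanishes at $\nu=\mu$, and its derivative there is $c_\mu$.
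\end{proof}

\subsection{Polynomials near a site}

Fix a cell at a site and write $B=B_i$. For $v$ on $\hat K$, let $T_kv(x,y)=v(x/k^2,y)$, extended by zero to $Q\times Y$. For $g$ on $Q\times Y$, let $[g]_k(x,y)=g(k^2x,y)$ on $\hat K$, so that $\|[g]_k\|\le k^{-2}\|g\|$. Let $\Pi_k$ be the $L^2(\hat K)$ projection onto $\cV_k$. For $0<\sigma\le1$, let $P_{k,\sigma}$ be the orthogonal projection of $L^2(Q\times Y)$ onto $T_k\cV_{\sigma k}$. Then $\Pi_{\sigma k}[g]_k=[P_{k,\sigma}g]_k$.

\begin{lemma}\label{lem:proj}
As $k\to\infty$, $P_{k,\sigma}$ converges strongly to $P_\sigma=H\,1_{\sigma^2B}\,H$, where $H$ acts on the variable $x$.
\end{lemma}
\begin{proof}
Let $n=2$. With Legendre polynomials $L_j$ and Jacobi polynomials $P_l^{(0,\beta)}$, the usual orthogonal bases of the square and the triangle~\cite{DX} are
\begin{align*}
 \Phi_{jl}&=L_j(1-2x_1)L_l(1-2x_2),\\
 \Phi_{jl}&=L_j\Big(1-\frac{2x_1}{1-x_2}\Big)(1-x_2)^jP_l^{(0,2j+1)}(1-2x_2).
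\end{align*}
Put $N=j+l$. Then $\|\Phi_{jl}\|^{-2}$ equals $(2j+1)(2l+1)$ and $(2j+1)(2N+2)$, respectively. These are the areas of the disjoint tiles
\begin{align*}
 A_{jl}&=\{j^2\le t_1<(j+1)^2,\ l^2\le t_2<(l+1)^2\},\\
 A_{jl}&=\{j^2\le t_1<(j+1)^2,\ N(N+1)\le t_1+t_2<(N+1)(N+2)\}.
\end{align*}
Fix $t\in Q$. For large $k$ the point $k^2t$ lies in a tile $A_{jl}$, with $j,l=O(k)$ and $j^2/k^2\to t_1$. Moreover $l^2/k^2\to t_2$ on the square, and $l(l+2j)/k^2\to t_2$ on the triangle. Dominated convergence in the series
\[
 P_l^{(0,\beta)}(1-2s)=\sum_{q\le l}\frac{(-l)_q\,(l+\beta+1)_q}{q!^2}\,s^q
\]
gives the Mehler--Heine limit $T_k\Phi_{jl}(x)\to J(x_1t_1)J(x_2t_2)$, locally uniformly in $x$.

For $g\in C_c(Q)$, define $U_kg(t)=\int_Qg\,T_k\Phi_{jl}$ if $k^2t\in A_{jl}$, and $U_kg(t)=0$ if $k^2t$ lies in no tile. We have just shown that $U_kg\to Hg$ pointwise on $Q$. Parseval's identity gives $\|U_kg\|_{L^2(\mathbb R^2)}=\|g\|=\|Hg\|$ for large $k$. Hence $U_kg\to1_QHg$ in $L^2(\mathbb R^2)$.

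Now $(P_{k,\sigma}g,g')$ is the integral of $U_kg\,U_kg'$ over the scaled tiles with $\Phi_{jl}\in\cV_{\sigma k}$. The indicator function of their union tends to $1_{\sigma^2B}$ almost everywhere on $Q$. Thus $P_{k,\sigma}\to P_\sigma$ weakly, and hence strongly, since all these operators are orthogonal projections.

For $n=3$, apply the same argument to $g(x)L_q(1-2y)$ with $q$ fixed. Such functions span a dense subspace.
\end{proof}

We shall use the trace inequality and, for polynomials $p$ of degree $O(k)$, the Markov inequality~\cite{Schwab}:
\begin{equation}\label{eq:markov}
 \|v\|_{L^2(\partial\hat K)}^2\le C\big(k^2\|v\|^2+k^{-2}\|\nabla v\|^2\big),\qquad \|\nabla p\|\le Ck^2\|p\| .
\end{equation}
The factor $k^2$ matches the scale of $T_k$, which lets us pass from $L^2$ to $H^1$. Call a sequence $(v_k)$ in $H^1(\hat K)$ \emph{tame} if for every $\eta>0$ we can write $v_k=v_k'+v_k''$ with $\limsup\|v_k'\|_{H^1}\le\eta$ and $\|v_k''\|_{H^2}=O(k^2)$. Tame sequences form a vector space. By \eqref{eq:markov}, it contains all sequences of polynomials of degree $O(k)$ and $L^2$ norm $O(k^{-2})$.

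\begin{lemma}\label{lem:tame}
\textup{(a)} If $(v_k)$ is tame and $\|v_k\|=o(k^{-2})$, then $\|v_k\|_{H^1}\to0$.

\textup{(b)} If $\|v-\Pi_kv\|=O(k^{-2\mu-2})$, then $k^{2\mu}(v-\Pi_{\sigma k}v)$ is tame.
\end{lemma}
\begin{proof}
(a) Extend to $\mathbb R^n$ by an operator bounded on $L^2$, $H^1$ and $H^2$, and compare $v_k$ with its mollification at scale $\tau/k^2$. This gives
\[
 \|v_k\|_{H^1}\le C\big(\|v_k'\|_{H^1}+\tau k^{-2}\|v_k''\|_{H^2}+\tau^{-1}k^2\|v_k\|\big).
\]
Let $k\to\infty$, then $\tau\to0$, then $\eta\to0$.

(b) Apply the Markov inequality to each term of $v-\Pi_kv=\sum_{j\ge0}(\Pi_{2^{j+1}k}-\Pi_{2^jk})v$. This gives $\|v-\Pi_kv\|_{H^1}\le Ck^{-2\mu}$. Take $v_k'=k^{2\mu}(v-\Pi_{Mk}v)$ with $M$ large. What is left is a polynomial of degree $O(k)$ and norm $O(k^{-2})$.
\end{proof}

The next lemma restores continuity between cells at the price of an arbitrarily small fraction of the degree. It adapts the averaging estimate of Burman and Ern~\cite{BE} to the spaces $\cV_k$.

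\begin{lemma}\label{lem:glue}
Let $0<\sigma<1$ and let $k$ be large. For every $w\in H_0^1(\Omega)$ and every choice of $p_K\in\cV_{\sigma k}$,
\begin{equation}\label{eq:glue}
 \inf_{v\in V_k}\|\nabla(w-v)\|^2\le C_\sigma\sum_K\big(\|\nabla(w_K-p_K)\|^2+k^4\|w_K-p_K\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Choose $\epsilon>0$ so that raising each coordinate of a point of $[0,1]^n$ by at most $\epsilon$ raises $\phi$ by at most $(1-\sigma)/n$. With $N=\lfloor\epsilon k\rfloor$, the polynomial
\[
 \ell(s)=(1-s)N^{-2}\sum_{j<N}(2j+1)L_j(1-2s)
\]
has degree $N$ and satisfies $\ell(0)=1$, $\ell(1)=0$ and $\|\ell\|\le1/N$. Let $\mathcal J$ be the sum of the squared $L^2$ norms of the jumps of $(p_K)$ over all facets, where on $\partial\Omega$ the jump is the trace. By \eqref{eq:markov}, $k^2\mathcal J$ is bounded by the right side of \eqref{eq:glue}.

We match the traces on mesh entities $G$ of dimension $d=0,\dots,n-1$, in that order. The target on $G$ is zero if $G\subset\partial\Omega$, and otherwise it is the current trace from one chosen cell. For $K\supset G$, let $\delta$ be the target minus the trace of $p_K$. The earlier stages ensure that $\delta=0$ on $\partial G$. Also, $\delta$ is a sum of traces of facet jumps, so \eqref{eq:markov} gives $\|\delta\|_{L^2(G)}^2\le Ck^{2(n-1-d)}\mathcal J$.

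If $\hat K=[0,1]^n$ and $G=\{x_{d+1}=\dots=x_n=0\}$, add $q=\delta\prod_{j>d}\ell(x_j)$ to $p_K$. This corrects the trace on $G$ and changes no other trace of dimension at most $d$. We have $\|q\|^2\le Ck^{-2}\mathcal J$, and therefore
\begin{equation}\label{eq:corr}
 \|\nabla q\|^2+k^2\|q\|_{L^2(\partial\hat K)}^2\le Ck^2\mathcal J .
\end{equation}
On a triangle, take boundary data $b$ equal to $\delta$ on $G$ if $G$ is an edge, equal to $\delta\ell$ on the two adjacent edges if $G$ is a vertex, and zero elsewhere. By~\cite{BCMP}, $b$ has a polynomial extension $q$ of the same total degree with $\|q\|_{H^1}\le C\|b\|_{H^{1/2}(\partial\hat K)}$. The last norm is at most $Ck\|b\|_{L^2(\partial\hat K)}$, so \eqref{eq:corr} holds again.

Each stage multiplies $\mathcal J$ by at most a constant and raises the degree by at most $(1-\sigma)k/n$. After $n$ stages we have a function in $V_k$ satisfying the bound.
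\end{proof}

\subsection{Projecting the solution}

We now compute the $L^2$ projection error of $u$ on one cell. In sums over the sites $z\subset K$, each term is written in the coordinates of its own site, for which $K=K_i$.

\begin{lemma}\label{lem:local}
For every cell $K$ and $0<\sigma\le1$, we have in $L^2(\hat K)$
\[
 k^{2\mu}(I-\Pi_{\sigma k})u_K=\sum_{z\subset K}\Big[H\big(1_{Q\setminus\sigma^2B_i}\,c_\mu\gamma\,\partial_1\partial_2g_\mu^i\big)\Big]_k+o(k^{-2}).
\]
\end{lemma}
\begin{proof}
Let $\cL=-\sum_j\partial_jx_j(1-x_j)\partial_j$ on $[0,1]^n$, and let $\cL=-\sum_{j,l}\partial_j(\delta_{jl}x_j-x_jx_l)\partial_l$ on the triangle. This operator is symmetric on smooth functions. The orthogonal basis polynomials are its eigenfunctions, with eigenvalues comparable to the squares of their degrees~\cite{DX}. Hence
\begin{equation}\label{eq:jackson}
 \|(I-\Pi_{\sigma k})v\|\le Ck^{-2N}\|\cL^Nv\|\qquad\text{for smooth }v.
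\end{equation}
We fix an integer $N>\mu+2$.

Let $\Sigma$ be the set of vertices and edges of $\hat K$ that are mapped into corners ($n=2$) or closed edges ($n=3$) of $\Omega$. If $\Sigma$ is empty, then $u_K$ is smooth and \eqref{eq:jackson} proves the lemma. Otherwise let $r_G$ be the distance to $G\in\Sigma$, in reference coordinates with origin on $G$, and let $\hat r=\min_Gr_G$. For $M\ge1$ put
\[
 \chi_{k,M}=1-\prod_{G\in\Sigma}\big(1-\chi(k^2r_G/M)\big).
\]
Let $\kappa=1$ if $n=2$. If $n=3$, let $\kappa=\hat d^{\lambda-\mu}$, where $\hat d$ is the distance to the vertices of $\hat K$. Since $2(\lambda-\mu)>-1$, in both cases
\begin{equation}\label{eq:tube}
 \int_{\hat r\le\tau}\kappa^2\le C\tau^2 .
\end{equation}
We shall find polynomials $q_k$ of bounded degree such that $v_k=k^{2\mu}(u_K-q_k)$ satisfies
\begin{gather}
 \chi_{k,M}v_k=\sum_{z\subset K}\big[\chi(|x|/M)\,\gamma s_i\big]_k+o(k^{-2})\quad\text{in $L^2$, for fixed $M$},\label{eq:inner}\\
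 \big|\cL^N\big((1-\chi_{k,M})v_k\big)\big|\le C\kappa\,\hat r^{-N}(k^2\hat r)^{\mu+1},\label{eq:outer}
\end{gather}
with $C$ independent of $M$.

\emph{The case $n=2$.} We have $\Xi_\mu(\zeta)=k^{-2\mu}\Xi_\mu(k^2\zeta)$ if $\mu\notin\mathbb N$. If $\mu\in\mathbb N$, the two sides differ by $2\log k$ times the polynomial $\zeta^\mu$. Choose $q_k=q+q'\log k$ by Hermite interpolation at the points of $\Sigma$, so as to cancel this term and the Taylor polynomial of the remainder in \eqref{eq:corner} to high order. Then near each $G\in\Sigma$,
\[
 v_k=\gamma\im\Xi_\mu(k^2\zeta)+w_k,\qquad|\nabla^jw_k|\le Ck^{2\mu}(\log k)\,\hat r^{\mu'-j}\quad(j\le2N),
\]
for some $\mu'\in(\mu,\mu+1]$, with $\gamma=0$ if $G$ is not a site. Away from $\Sigma$, $v_k$ obeys the same bound as $w_k$. On the support of $\chi_{k,M}$, which has area $O(k^{-4})$, we have $w_k\to0$ and $k^2(\zeta-x_1a_{i-1}-x_2a_i)\to0$ uniformly. This gives \eqref{eq:inner}. For $k^2\hat r\ge1$ we have $|\nabla^jv_k|\le C\hat r^{-j}(k^2\hat r)^{\mu+1}$, and the cutoff preserves these bounds. The second-order coefficients of $\cL$ vanish at the vertices, so each application of $\cL$ costs only one factor $\hat r^{-1}$. This gives \eqref{eq:outer}.

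\emph{The case $n=3$.} Take $q_k=0$. On $K$, the distance $d_e$ is comparable to $\hat r$, and $d_v\ge c\hat d$. By \cref{lem:edge}, the $\eta$-neighborhoods of the vertices contribute at most $C_Mk^{-4}\eta^{1+2\lambda-2\mu}$ to the squared norms of $\chi_{k,M}v_k$ and of the sum in \eqref{eq:inner}. Outside these neighborhoods the edge expansion holds uniformly. This gives \eqref{eq:inner}.

Next, with $b_j=x_j(1-x_j)$ for $j=1,2,3$, we claim that
\begin{equation}\label{eq:symbol}
 |\partial^\alpha u_K|\le C\kappa\,\hat r^\mu\prod_j(\hat r+b_j)^{-\alpha_j}.
\end{equation}
Let the nearest vertex be the origin, and let $c$ be small. Where $\hat r\ge c\hat d$, the claim is \eqref{eq:aniso} with $l=0$. Elsewhere the nearest member of $\Sigma$ is an edge, say the $x_3$-axis, so that $x_1,x_2\le\hat r$ and $x_3$ is comparable to $\hat d$. The vector $\partial_3F_K$ does not depend on $x_3$. It is a constant multiple of $\tau$ plus terms divisible by $x_1$ or $x_2$. By \eqref{eq:aniso} and the chain rule, each $\partial_3$ costs a factor $C/\hat d$, and each $\partial_1$ or $\partial_2$ costs $C/\hat r$. This proves \eqref{eq:symbol}.

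The cutoff preserves \eqref{eq:symbol}, because $\partial_j\chi(k^2r_G/M)$ vanishes unless $\hat r+b_j\le4M/k^2$. In $(\partial_jb_j\partial_j)^l$, the coefficient of $\partial_j^q$ is divisible by $b_j^{q-l}$ for $q>l$. So \eqref{eq:outer} follows, even with exponent $\mu$ in place of $\mu+1$.

\emph{Conclusion.} The function in \eqref{eq:outer} is supported in $\hat r\ge M/k^2$. Summing \eqref{eq:tube} over dyadic shells and using \eqref{eq:jackson}, we get
\[
 \|(I-\Pi_{\sigma k})(1-\chi_{k,M})v_k\|\le Ck^{-2}M^{\mu+2-N}.
\]
Put $f_{z,M}=(I-P_\sigma)(\chi(|x|/M)\gamma s_i)$. For large $k$ the projection reproduces $q_k$, so \eqref{eq:inner} and \cref{lem:proj} give
\[
 \limsup_{k\to\infty}k^2\Big\|k^{2\mu}(I-\Pi_{\sigma k})u_K-\sum_z[f_{z,M}]_k\Big\|\le CM^{\mu+2-N}.
\]
For any $f_z\in L^2(Q\times Y)$ we have $k^4\|\sum_z[f_z]_k\|^2\to\sum_z\|f_z\|^2$, because compactly supported $f_z$ eventually give disjoint supports. Hence each $f_{z,M}$ is Cauchy as $M\to\infty$, and the lemma holds with the limits $f_z$ in the brackets. Finally, $Hf_z$ vanishes on $\sigma^2B_i$. Testing with functions supported outside the closure of that set and using \cref{lem:power} shows that $Hf_z=c_\mu\gamma\,\partial_1\partial_2g_\mu^i$ there.
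\end{proof}

\subsection{The Galerkin error}

\begin{theorem}\label{thm:main}
Let $u$ solve \eqref{eq:model} with $f\in C^\infty(\overline\Omega)$. Assume \textup{(A2)} if $n=2$ and \textup{(A3)} if $n=3$. For every fixed mesh as in \cref{sec:setting} and every degree function $\phi$,
\begin{equation}\label{eq:main}
 \lim_{k\to\infty}k^{4\mu}\|\nabla(u-u_k)\|^2=c_\mu^2\sum_{z\in Z}\int_z\gamma^2\,\capa_\mu(D)\,ds,
\end{equation}
where $D$ is the dual patch \eqref{eq:patch}. For $n=2$ the integral is the value at the corner $z$.
\end{theorem}
\begin{proof}
\emph{Step 1: a nearly optimal profile.} Fix $\epsilon>0$ and a site. For small $r_0$, the competitors in \eqref{eq:cap} are the functions $g=(1-\chi(r/r_0))g_\mu+\psi$ with $\psi\in X$ vanishing outside $D$. Since $D=\{r<R(\theta)\}$ with $R$ continuous, dilation and smoothing show that $C_c^\infty(D)$ is dense among these $\psi$. So we can achieve
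\[
 \|\nabla g\|^2<\capa_\mu(D)+\epsilon
\]
with a matched tuple $(\psi^i)$ of smooth functions supported compactly in the sets $B_i$. If $n=3$, both sides are continuous in $y\in[0,1]$ for a fixed tuple. We may therefore take the tuple piecewise constant in $y$, with finitely many values. Then there is $\sigma<1$ such that $g=g_\mu$ outside $\sigma^2D$, for all sites and all $y$.

Define $e(\cdot,y)\in X$ by $e^*=c_\mu\gamma g$. By \cref{prop:dual} and the square integrability of $\gamma$, the tuple $(e_i)$ is matched and lies in $L^2(Y;H^1(Q))$, and
\begin{equation}\label{eq:profile}
 (I-P_\sigma)e_i=H\big(1_{Q\setminus\sigma^2B_i}\,c_\mu\gamma\,\partial_1\partial_2g_\mu^i\big).
\end{equation}
Approximate it in that norm by smooth matched tuples $(e_i^{(k)})$ with compact support in $\overline Q\times Y$. By repeating terms of the sequence, we can arrange that the supports lie in $|x|\le k$ and that $\|\partial_ye_i^{(k)}\|=o(k^2)$. Let $E_{z,k}$ equal $[e_i^{(k)}]_k$ on $K_i$, $1\le i\le m$, and zero on all other cells. Then $E_k=\sum_zE_{z,k}$ belongs to $H_0^1(\Omega)$.

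\emph{Step 2: replacing $u$ by the profile.} Let $w_k=k^{2\mu}u-E_k$. By \cref{lem:proj,lem:local} and \eqref{eq:profile},
\[
 \|(I-\Pi_{\sigma k})w_{k,K}\|=o(k^{-2})\qquad\text{on every cell}.
\]
This sequence is also tame. For the part coming from $u$, this follows from \cref{lem:local} and \cref{lem:tame}(b). For $[e_i^{(k)}]_k$, split off $[e_i^{(l)}]_k$ with $l$ large and fixed; its $H^2$ norm is $O(k^2)$. The projection of $[e_i^{(k)}]_k$ is a polynomial of norm $O(k^{-2})$.

\Cref{lem:tame}(a) and \cref{lem:glue} now show that the energy distance from $w_k$ to $V_k$ tends to zero. Since $u_k$ is the best approximation of $u$,
\begin{equation}\label{eq:replace}
 k^{2\mu}\|\nabla(u-u_k)\|=\min_{v\in V_k}\|\nabla(E_k-v)\|+o(1).
\end{equation}

\emph{Step 3: the upper bound.} On a cell $K=K_i$ let $A=|\det F_K'|\,(F_K'^{\,T}F_K')^{-1}$. For $w\in H^1(K)$ and $\tilde w=T_kw_K$,
\begin{equation}\label{eq:energy}
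 \int_K|\nabla w|^2=\int A(x/k^2,y)\,\xi\cdot\xi\,dx\,dy,\qquad\xi=(\nabla_x\tilde w,\,k^{-2}\partial_y\tilde w).
\end{equation}
Here and below, derivatives are taken in the dilated cell and extended by zero. At $x=0$, the block of $A$ belonging to $\nabla_x$ is the matrix of the Dirichlet integral of $W_i$ in the coordinates $x$. If $n=3$ it is multiplied by the length of $z$. Indeed, in that case the gradients of $x_1$ and $x_2$ are normal to $z$ and dual to $a_{i-1}$ and $a_i$.

For $w=E_{z,k}$ we have $\xi\to(\nabla_xe_i,0)$ in $L^2$. So its energy tends to $\int_z\|\nabla e\|^2ds$ and concentrates along $z$, with no mass at the endpoints. In particular, cross terms between different sites tend to zero. Taking $v=0$ in \eqref{eq:replace} and using the isometry,
\[
 \limsup_{k\to\infty} k^{4\mu}\|\nabla(u-u_k)\|^2\le\sum_z\int_z\|\nabla e\|^2ds\le c_\mu^2\sum_z\int_z\gamma^2\big(\capa_\mu(D)+\epsilon\big)\,ds .
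\]

\emph{Step 4: the lower bound.} Let $v_k$ attain the minimum in \eqref{eq:replace}, and pass to a subsequence that realizes the lower limit. The energies of the $v_k$ are bounded. At each site, the functions $\tilde v_{k,i}=T_kv_{k,K_i}$ are matched on growing neighborhoods of $x=0$, and their vectors $\xi$ in \eqref{eq:energy} are bounded in $L^2$. By the Poincar\'e inequality in the angle, the functions themselves are bounded in $L^2$ on bounded sets.

Along a further subsequence, they converge weakly on bounded sets to a tuple $(v_i)$, and $\nabla_x\tilde v_{k,i}\rightharpoonup\nabla_xv_i$ in $L^2(Q\times Y)$. The tuple defines $v(\cdot,y)\in X$ for almost every $y$. The bounded sequence $k^{-2}\partial_y\tilde v_{k,i}$ tends to zero in distributions, and hence weakly.

Since $\cV_k$ is invariant under differentiation, $P_{k,1}\nabla_x\tilde v_{k,i}=\nabla_x\tilde v_{k,i}$. The projections are self-adjoint and converge strongly, so $P_1\nabla_xv_i=\nabla_xv_i$. By \eqref{eq:dual}, $\nabla v^*=0$ on $W\setminus\overline D$. This set is connected and $v^*$ vanishes on $\partial W$, so $v^*=0$ there. Thus $(e-v)^*=c_\mu\gamma g_\mu$ outside $D$.

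Apply weak lower semicontinuity to \eqref{eq:energy} on the sets $\{|x|<M,\ 1/M<y<1-1/M\}$. For large $k$, those belonging to different sites have disjoint images in $\Omega$. Letting $M\to\infty$, we get
\[
 \liminf_{k\to\infty}\|\nabla(E_k-v_k)\|^2\ge\sum_z\int_z\|\nabla(e-v)^*\|^2ds\ge c_\mu^2\sum_z\int_z\gamma^2\capa_\mu(D)\,ds .
\]
Since $\epsilon$ was arbitrary, this proves \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:extra}
Under the hypotheses of \cref{thm:main}, and with $\gamma\not\equiv0$ if $n=3$, the computable quantity $(\|\nabla u_{2k}\|^2-\|\nabla u_k\|^2)/(2^{4\mu}-1)$ is asymptotically equal to $\|\nabla(u-u_{2k})\|^2$.
\end{corollary}
\begin{proof}
Galerkin orthogonality gives $\|\nabla u_k\|^2=\|\nabla u\|^2-\|\nabla(u-u_k)\|^2$. Apply \eqref{eq:main} at $k$ and $2k$; its right side is positive.
\end{proof}

Rippa~\cite{Rippa} showed that Delaunay triangulations minimize the energy of piecewise linear interpolants. They are also optimal in the limit of high degree.

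\begin{corollary}\label{cor:del}
Let $n=2$ and assume \textup{(A2)}. Among all triangulations of $\Omega$ with a given vertex set, a constrained Delaunay triangulation minimizes the limit \eqref{eq:main}.
\end{corollary}
\begin{proof}
Let two triangles form a convex quadrilateral with consecutive vertices $z=0$, $a$, $b$, $c$. With the diagonal $ac$, its share of the dual patch at $z$ is the triangle $0a^*c^*$. With the diagonal $0b$, it is the quadrilateral $0a^*b^*c^*$. Inversion maps the open disc through $0,a,c$ onto the far side of the line $a^*c^*$. So the second region contains the first if $b$ lies in that disc, and is contained in it otherwise. This is the Delaunay criterion. Hence a Delaunay flip shrinks no dual patch. Finitely many such flips turn any triangulation into a constrained Delaunay one~\cite{CDS}.
\end{proof}

\section{Numerical Values of the Constants}\label{sec:num}

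For the first exponent of a corner or edge, the capacity can be read off from a conformal map. Let $\mu=\pi/\omega$ and $w=-\zeta^{-\mu}$. This variable maps $W$ onto the upper half-plane, with $\im w=g_\mu$, and it maps $W\setminus D$ onto a bounded set. By the Riemann mapping theorem and reflection, there is a conformal map $\Psi$ of $D$ onto the upper half-plane with
\[
 \Psi=w+\kappa/w+O(w^{-2})\qquad\text{as }w\to\infty .
\]
The number $\kappa$ is known as the half-plane capacity of that bounded set~\cite{Lawler}.

\begin{proposition}\label{prop:hcap}
If $\mu=\pi/\omega$, then $\capa_\mu(D)=\pi\kappa$.
\end{proposition}
\begin{proof}
Let $G=\im\Psi$ in $D$ and $G=0$ elsewhere. Then $g=\im w-G$ is admissible in \eqref{eq:cap} and harmonic in $D$, so it is the minimizer. We compute its energy in the $w$-plane. On a half-disc with a large arc $\mathcal C$, Green's formula gives
\[
 \int|\nabla g|^2=\int\nabla g\cdot\nabla\im w-\int\nabla g\cdot\nabla G=\int_{\mathcal C}\big(g\,\partial_n\im w-G\,\partial_ng\big).
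\]
Since $g=-\im(\kappa/w)+O(|w|^{-2})$, each of the two terms contributes $\pi\kappa/2$ in the limit.
\end{proof}

Now let the mesh consist of squares or cubes of side $h$. Then $D=h^{-1}(W\cap D_\phi)$, where
\[
 D_\phi=\{t\in\mathbb R^2:\phi(|t_1|^{1/2},|t_2|^{1/2})<1\}.
\]
Let $\rho_\phi$ be the conformal radius of $D_\phi$ at the origin. By symmetry, the normalized map of $D_\phi$ onto the disc of radius $\rho_\phi$ preserves the axes and has the form $F=\zeta+b\zeta^5+\cdots$. For $h=1$ this gives
\begin{equation}\label{eq:Psi}
 \Psi=-F^{-\mu}-\rho_\phi^{-2\mu}F^\mu .
\end{equation}
At a reentrant corner or edge we have $\mu=\frac23$ and $-F^{-\mu}=w+O(w^{-5})$. After scaling,
\begin{equation}\label{eq:squarecap}
 \capa_{2/3}(D)=\pi\,(h/\rho_\phi)^{4/3}.
\end{equation}
For $\cQ_k$, the domain $D_\phi$ is the square $(-1,1)^2$. The Schwarz--Christoffel map $\int_0^\zeta(1+s^4)^{-1/2}ds$ gives
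\[
 \rho_{\cQ}=8\sqrt\pi/\Gamma(1/4)^2=1.0787\ldots
\]

To compare elements, consider the dimension of the first $V_k$ whose energy error is at most $\varepsilon$. The \emph{relative cost} of an element is the limit, as $\varepsilon\to0$, of this dimension divided by the corresponding one for $\cQ_k$.

\begin{theorem}\label{thm:cost}
Under the hypotheses of \cref{thm:main}, let the mesh consist of congruent squares or cubes, and suppose that $\mu=\frac23$ and $\gamma\not\equiv0$. The relative cost of the element with degree function $\phi$ is
\begin{equation}\label{eq:cost}
 |\Lambda_\phi|\,(\rho_{\cQ}/\rho_\phi)^{n/2},
\end{equation}
independently of $\Omega$, $f$ and $h$. Moreover:
\begin{enumerate}
\item For $n=2$, the relative cost of $\cS_k$ lies between $1.374$ and $\sqrt2$. If each square is cut along either diagonal, that of $\cP_k$ on the triangles is exactly $\sqrt2$.
\item For $n=2$, every degree function has relative cost greater than $0.97$.
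\item For $n=3$, the relative cost of $\cS_k$ lies between $0.759$ and $0.793$.
\item For $n=3$ and $M\ge1$, the degree function $\max\{\xi_1,\xi_2,\xi_3,M\min_j\xi_j\}$ has relative cost $1-(1-1/M)^3<3/M$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:main} and \eqref{eq:squarecap}, the error is asymptotic to $C(\rho_\phi k^2)^{-2/3}$, with $C>0$ independent of $\phi$. This gives \eqref{eq:cost}. Claim 4 follows, since that degree function has $\rho_\phi=\rho_{\cQ}$.

For the triangles, both diagonals give the dual patch cut out by $|t_1|+|t_2|<1$, because $(1+i)^*=(1+i)/2$. This square has conformal radius $\rho_{\cQ}/\sqrt2$, and two triangles carry about $k^2$ DoFs. So the relative cost is $\sqrt2$. The serendipity domain $\{|t_1|^{1/2}+|t_2|^{1/2}<1\}$ contains $\{|t_1|+|t_2|<\frac12\}$. Hence $\rho_{\cS}\ge\rho_{\cQ}/(2\sqrt2)$, which gives the upper bounds in claims 1 and 3.

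For the lower bounds, write $D_\phi=\{r<R(\theta)\}$ and let $\langle\cdot\rangle$ be the mean over $0<\theta<\pi/2$. By fourfold symmetry, $\zeta^{-4}$ is a univalent function of $F^{-4}$ outside the disc of radius $\rho_\phi^{-4}$, with derivative $1$ at infinity. The set it omits has area $\pi\langle R^{-8}\rangle$. By the area theorem~\cite{Duren}, this is at most the area of that disc, so
\begin{equation}\label{eq:area}
 \langle R^{-8}\rangle\le\rho_\phi^{-8}.
\end{equation}
For $\cS_k$ we have $R^{-8}=(\sqrt{\cos\theta}+\sqrt{\sin\theta})^{16}$. In terms of Euler's beta function,
\[
 \langle R^{-8}\rangle=\frac1\pi\sum_{j=0}^{16}\binom{16}{j}\mathrm B\Big(\frac{j+2}4,\frac{18-j}4\Big)=\frac{3555+5025\sqrt2}{8}+\frac{4184}{3\pi}>1776 .
\]
Thus $\rho_{\cS}<0.3925$, which gives the lower bounds in claims 1 and 3.

For claim 2, the substitution $\xi_j=\sqrt{t_j}$ gives $|\Lambda_\phi|=\frac{\sqrt2\,\pi}8\langle R\,(\sin2\theta)^{-1/2}\rangle$. By H\"older's inequality,
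\[
 \langle(\sin2\theta)^{-4/9}\rangle\le\langle R\,(\sin2\theta)^{-1/2}\rangle^{8/9}\langle R^{-8}\rangle^{1/9}.
\]
Together with \eqref{eq:area}, this yields
\[
 |\Lambda_\phi|\frac{\rho_{\cQ}}{\rho_\phi}\ge\frac{\sqrt2\,\pi}8\,\rho_{\cQ}\Big(\frac{\Gamma(5/18)}{\sqrt\pi\,\Gamma(7/9)}\Big)^{9/8}=0.972\ldots
\]
\end{proof}

The elements in claim 4 keep all face modes of $\cQ_k$ and discard interior modes. Their dual patches are those of $\cQ_k$ on every hexahedral mesh, so under (A3) they always have the same limit \eqref{eq:main} as $\cQ_k$. For $M=3$ the space still contains $\cS_k$. Its relative cost $19/27\approx0.704$ is already below that of serendipity.

We close with a small check, which plays no part in the proofs. Take $f=1$ on the unit square with a single $\cQ_k$ element. Then $\mu=2$, $c_2=-2$, and $\gamma=-1/\pi$ at all four corners. Here $b=\rho_{\cQ}^{-4}/10$, so \eqref{eq:Psi} gives $\kappa=\rho_{\cQ}^{-4}-2b=\frac45\rho_{\cQ}^{-4}$. The predicted limit is $C=64/(5\pi\rho_{\cQ}^4)\approx3.009$. \Cref{tab:check} lists the Galerkin errors, with the effective degree $\tilde k$ defined by $\|\nabla(u-u_k)\|^2=C\tilde k^{-8}$. The difference $\tilde k-k$ levels off, which is consistent with $\tilde k/k\to1$.

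\begin{table}[htbp]
\centering
\begin{tabular}{r|cccc}
$k$ & 2 & 4 & 6 & 8\\ \hline
$\|\nabla(u-u_k)\|^2$ & $4.2\cdot10^{-4}$ & $5.4\cdot10^{-6}$ & $3.8\cdot10^{-7}$ & $5.3\cdot10^{-8}$\\
$\tilde k$ & 3.0 & 5.2 & 7.3 & 9.3
\end{tabular}
\caption{Errors and effective degrees for $f=1$ on the unit square.}
\label{tab:check}
\end{table}

\section{Conclusions}\label{sec:conc}

For the Dirichlet Laplacian with a smooth load on a fixed mesh, under (A2) or (A3), the leading error at high degree is determined by the intensity of the singularity and a capacity of the dual patch. On square meshes with a reentrant corner singularity, tensor-product elements are within $3\%$ of the best degree function, and serendipity elements cost more. On cubical meshes with a dominant edge singularity, serendipity elements give a modest saving, and discarding only interior modes gives a larger one.

These statements concern the limit $k\to\infty$. We have not estimated how fast it is approached, and it does not contradict the savings observed at fixed low degree in~\cite{MK}. The analysis does not cover tetrahedra, polyhedra on which a vertex singularity dominates, other boundary conditions, or systems such as elasticity. The degree function that minimizes \eqref{eq:cost} in the plane also remains to be found.

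\begin{thebibliography}{99}
\bibitem{AA} D.~N. Arnold and G.~Awanou, \emph{The serendipity family of finite elements}, Found. Comput. Math., 11 (2011), pp.~337--344.
\bibitem{BCMP} I.~Babu\v{s}ka, A.~Craig, J.~Mandel, and J.~Pitk\"aranta, \emph{Efficient preconditioning for the $p$-version finite element method in two dimensions}, SIAM J. Numer. Anal., 28 (1991), pp.~624--661.
\bibitem{BG} I.~Babu\v{s}ka and B.~Guo, \emph{Optimal estimates for lower and upper bounds of approximation errors in the $p$-version of the finite element method in two dimensions}, Numer. Math., 85 (2000), pp.~219--255.
\bibitem{BS} I.~Babu\v{s}ka and M.~Suri, \emph{The optimal convergence rate of the $p$-version of the finite element method}, SIAM J. Numer. Anal., 24 (1987), pp.~750--776.
\bibitem{BSK} I.~Babu\v{s}ka, B.~A. Szab\'o, and I.~N. Katz, \emph{The $p$-version of the finite element method}, SIAM J. Numer. Anal., 18 (1981), pp.~515--545.
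\bibitem{BSS} S.~Beuchler, R.~Schneider, and C.~Schwab, \emph{Multiresolution weighted norm equivalences and applications}, Numer. Math., 98 (2004), pp.~67--97.
\bibitem{BL} L.~Bos and N.~Levenberg, \emph{Bernstein--Walsh theory associated to convex bodies and applications to multivariate approximation theory}, arXiv:1701.05613, 2017.
\bibitem{BE} E.~Burman and A.~Ern, \emph{Continuous interior penalty $hp$-finite element methods for advection and advection-diffusion equations}, Math. Comp., 76 (2007), pp.~1119--1140.
\bibitem{CDS} S.-W. Cheng, T.~K. Dey, and J.~R. Shewchuk, \emph{Delaunay Mesh Generation}, CRC Press, 2013.
\bibitem{Dong} Z.~Dong, \emph{On the exponent of exponential convergence of $p$-version FEM spaces}, arXiv:1704.08046, 2017.
\bibitem{Dorr} M.~R. Dorr, \emph{The approximation of solutions of elliptic boundary-value problems via the $p$-version of the finite element method}, SIAM J. Numer. Anal., 23 (1986), pp.~58--77.
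\bibitem{DX} C.~F. Dunkl and Y.~Xu, \emph{Orthogonal Polynomials of Several Variables}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Duren} P.~L. Duren, \emph{Univalent Functions}, Springer, 1983.
\bibitem{Ganz} M.~I. Ganzburg, \emph{Sharp constants of approximation theory}, parts IV and V, arXiv:2002.10512 and arXiv:2007.08439, 2020.
\bibitem{Gris} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{GB} W.~Gui and I.~Babu\v{s}ka, \emph{The $h$, $p$ and $h$-$p$ versions of the finite element method in 1 dimension. Part I}, Numer. Math., 49 (1986), pp.~577--612.
\bibitem{Guo} B.~Guo, \emph{Approximation theory for the $p$-version of the finite element method in three dimensions. Part II}, SIAM J. Numer. Anal., 47 (2009), pp.~2578--2611.
\bibitem{KJ} V.~G. Korneev and S.~Jensen, \emph{Preconditioning of the $p$-version of the finite element method}, Comput. Methods Appl. Mech. Engrg., 150 (1997), pp.~215--238.
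\bibitem{Lawler} G.~F. Lawler, \emph{Conformally Invariant Processes in the Plane}, AMS, 2005.
\bibitem{MK} J.~Marchena-Menendez and R.~C. Kirby, \emph{Additive Schwarz methods for serendipity elements}, arXiv preprint, 2021.
\bibitem{MR} V.~Maz'ya and J.~Rossmann, \emph{Elliptic Equations in Polyhedral Domains}, AMS, 2010.
\bibitem{Rippa} S.~Rippa, \emph{Minimal roughness property of the Delaunay triangulation}, Comput. Aided Geom. Design, 7 (1990), pp.~489--497.
\bibitem{Schwab} C.~Schwab, \emph{$p$- and $hp$-Finite Element Methods}, Oxford University Press, 1998.
\bibitem{SB} B.~Szab\'o and I.~Babu\v{s}ka, \emph{Finite Element Analysis}, Wiley, 1991.
\bibitem{Tref} L.~N. Trefethen, \emph{Multivariate polynomial approximation in the hypercube}, Proc. Amer. Math. Soc., 145 (2017), pp.~4837--4844.
\end{thebibliography}

\end{document}
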